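# Minimax Allocation of Continuous Search Effort against an Evading Target with an Uncertain Starting Point

Claude

*Autonomous unpublished manuscript*

**Abstract:** A target leaves an imperfectly known point at bounded speed. From time $t_0>0$ on, a searcher spreads a given rate of effort under the exponential detection law. The law of the starting point may be fixed, lie between two bounds, or dominate any convex lower probability on a compact region. We prove that a search plan minimax for all deadlines exists, for every such prior and every effort rate, exactly when the reachable sets satisfy a matching condition. The game is then solved: one pair of strategies is a saddle point for all deadlines, the search is myopic, and the value obeys a scalar differential equation. For a unit-speed target in $\mathbb R^d$ starting in a ball of radius $R$, the condition holds if and only if $t_0\ge\max(1,d-1)R$. This rests on a sharp isoperimetric property of unions of balls. For a circular normal prior in the plane, the game is solved for every $t_0>0$.

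**Keywords:** search theory; search game; reactive target; datum search; imprecise prior; Cheeger set

## NOTATIONS

$\varphi(t,y)$: Search effort density

$m(t)$: Available rate of effort

$\alpha$, $\beta$: Law of the starting point, and its lower bound

$N_r(A)$: Points within distance $r$ of $A$

$f_t(A)$: Measure of $N_t(A)$

$Q(t)$: Guaranteed probability of detection by time $t$

## 1. INTRODUCTION

Search for a stationary target was optimized by de Guenin [7] for a known prior, and by Nakai [19] for a target that chooses its location. Dambreville and Le Cadre [4] joined these problems by bounding the mixed strategy of the target. They presented their game as a step toward reactive targets, and proposed constrained games for priors that mix uncertainty with imprecision. This paper pursues both aims. The constraint bears on the starting point, after which the target moves as it likes, within a speed limit.

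For a stationary target and a known prior, one plan is optimal for all deadlines [21]. Lin and Singham [17] proved a minimax counterpart for a stationary hider and discrete looks. Motion generally destroys this property: against a Markovian target, the best plan depends on the deadline and need not be myopic [2].

Games with an evading target have been studied from a known starting point, or datum, by Danskin [5] and by Hohzaki and Washburn [14]. Discrete games with a fixed deadline have been treated by numerical optimization [3, 12]. The closest model is that of Hohzaki and Joo [13], in which the searcher has a prior on the starting cell. We know of no earlier solution of the continuous game for an arbitrary prior.

**The point datum game.** Let a unit-speed target leave the origin of the plane at time $0$. The searcher can spread effort uniformly over the disc of radius $t$. The target can stay uniformly distributed over that disc, by drawing its velocity uniformly from the unit disc. The value, a probability of nondetection, is therefore the classical expression

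$$\exp\Big(-\int_{t_0}^T\frac{m(t)}{\pi t^2}\,dt\Big).$$

With an uncertain datum, the searcher must also decide which starting points to pursue, and when. We show that the decision can be made instant by instant whenever uniform distributions on reachable sets can be maintained. We then find exactly when this happens for a ball of starting points in Euclidean space. Unlike [4], we use only the exponential detection law and put no local bounds on the effort.

## 2. CONSTRAINTS ON THE EVADER

**Definition.** The search space $E$ is a geodesic metric space whose closed balls are compact. It carries a Borel measure $|\cdot|$, also written $dy$, which is finite on bounded sets and positive on nonempty open sets. For compact $A$, put

$$N_r(A)=\{y:\operatorname{dist}(y,A)\le r\},\qquad f_r(A)=|N_r(A)|,$$

with $N_r(\emptyset)=\emptyset$. The sets $\{y:\operatorname{dist}(y,A)=r\}$, $r>0$, are assumed to be null. Euclidean spaces, spheres and finite connected networks qualify.

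The target starts in a nonempty compact set $K$. Its pure strategies form the set $\Gamma$ of 1-Lipschitz paths $\gamma:[0,\infty)\to E$ with $\gamma(0)\in K$. This set is compact for locally uniform convergence.

A *prior* is a convex lower probability: a nondecreasing function $\beta$ on the compact subsets of $K$, continuous along decreasing sequences, such that $\beta(\emptyset)=0$, $\beta(K)=1$ and

$$\beta(A\cup B)+\beta(A\cap B)\ge\beta(A)+\beta(B).$$

A probability $\Pi$ on $\Gamma$ is *admissible* if the law $\alpha$ of $\gamma(0)$ satisfies $\alpha(A)\ge\beta(A)$ for all compact $A\subset K$. This covers the following cases.

- A known law $\alpha$, as in [7]: take $\beta=\alpha$.
- A free choice of the starting point, as in [19]: take $\beta(A)=0$ for $A\ne K$.
- Bounds $\alpha_1\le\alpha\le\alpha_2$, as in [4]: take $\beta(A)=\max\{\alpha_1(A),1-\alpha_2(K\setminus A)\}$.
- A free choice within a random nonempty compact set $Z\subset K$: take $\beta(A)=\Pr(Z\subset A)$.

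The search starts at time $t_0>0$, with a locally bounded Borel effort rate $m\ge0$. A *plan* is a Borel function $\varphi\ge0$ with $\int_E\varphi(t,y)\,dy\le m(t)$, which vanishes whenever $m(t)=0$. For a deadline $T$, the exposure of a path and the probability of nondetection are

$$X^T_\varphi(\gamma)=\int_{t_0}^T\varphi(t,\gamma(t))\,dt,\qquad P^T_{nd}(\Pi,\varphi)=\int_\Gamma e^{-X^T_\varphi}\,d\Pi .$$

A plan is *uniformly optimal* if it minimizes $\sup_\Pi P_{nd}^T(\Pi,\varphi)$ for every $T$, the supremum being over admissible $\Pi$. The target may thus know both the plan and the deadline.

**Uniform spreading.** The decisive condition involves only $E$, $K$ and $t_0$.

**(U)** For every nonempty finite $A\subset K$, all $t_0\le s<t$ and every compact $F\subset N_s(A)$,

$$\frac{|N_{t-s}(F)|}{|N_t(A)|}\ge\frac{|F|}{|N_s(A)|}.$$

This is a continuous form of the normalized matching condition [11].

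**The value equation.** Let $\mathcal K$ be the set of nonempty compact subsets of $K$. It is compact for the Hausdorff distance. The function $f_t(A)$ is continuous on $(0,\infty)\times\mathcal K$, nondecreasing in both arguments, and submodular in $A$. On $[t_0,\infty)\times\mathcal K$ it is bounded below by some $v>0$. Since $\beta$ is upper semicontinuous on $\mathcal K$, we may define

$$c(t,q)=\max_{A\in\mathcal K}\frac{\beta(A)-q}{f_t(A)}. \tag{1}$$

This function is continuous, $1/v$-Lipschitz in $q$, positive for $q<1$ and zero for $q=1$. Hence the equation

$$Q'(t)=m(t)\,c(t,Q(t)),\qquad Q(t_0)=0 \tag{2}$$

has a unique locally absolutely continuous solution, which is nondecreasing and less than $1$.

**THEOREM 1:** (a) Assume (U), and let $\beta$ and $m$ be arbitrary. For $q=Q(t)$, there is a largest maximizer $A_t$ in (1), and $A_t$ is nondecreasing in $t$. Define

$$\varphi_o(t,y)=\frac{m(t)}{f_t(A_t)}\,\mathbf 1\{y\in N_t(A_t)\}. \tag{3}$$

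There is an admissible $\Pi_o$ such that, for every $T\ge t_0$, every admissible $\Pi$ and every plan $\varphi$,

$$P^T_{nd}(\Pi,\varphi_o)\le 1-Q(T)\le P^T_{nd}(\Pi_o,\varphi). \tag{4}$$

(b) If (U) fails, there are a uniform prior on a finite subset of $K$ and a piecewise constant rate $m$ for which no plan is uniformly optimal.

**THEOREM 2:** Let $E=\mathbb R^d$ with Lebesgue measure, and let $K$ be a closed ball of radius $R$. Then (U) holds if and only if

$$t_0\ge\max(1,d-1)\,R .$$

Condition (U) passes to subsets of $K$. In the plane, (2) and (3) therefore solve the game for every prior, provided that the distance the target can cover before the search starts is at least the radius of the datum region. The plan is myopic, since it uses neither the deadline nor the future values of $m$.

## 3. OPTIMALITY CONDITIONS

This section proves Theorem 1(a), and (U) is assumed throughout. Part (b) is proved in Appendix B.

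### 3.1. The Guarantee of the Searcher

Apply (U) to a finite set $B\supset A$, with $F=N_s(A)$. Approximation by finite sets then gives

$$\frac{f_t(B)}{f_t(A)}\le\frac{f_s(B)}{f_s(A)}\qquad\text{for } A\subset B \text{ in }\mathcal K,\quad t_0\le s\le t. \tag{5}$$

Write $c_t=c(t,Q(t))$ and

$$g_t(A)=Q(t)+c_tf_t(A).$$

Then $\beta\le g_t$ on all compact subsets of $K$. The maximizers in (1) are the nonempty sets for which equality holds; we call them *tight at $t$*.

**PROPOSITION 1:** Let $t_0\le s\le t$, and let $B\in\mathcal K$ satisfy $g_t(B)\le g_s(B)$. Then, for every compact $A\subset K$,

$$g_t(A\cup B)+g_s(A\cap B)\le g_t(B)+g_s(A). \tag{6}$$

Moreover, the largest tight sets $A_t$ exist and are nested.

PROOF OF PROPOSITION 1: Since $Q(s)\le Q(t)$, the hypothesis implies $c_tf_t(B)\le c_sf_s(B)$. By (5) and submodularity,

$$
\begin{aligned}
c_t[f_t(A\cup B)-f_t(B)]&=c_tf_t(B)\Big[\frac{f_t(A\cup B)}{f_t(B)}-1\Big]\\
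&\le c_s[f_s(A\cup B)-f_s(B)]\\
&\le c_s[f_s(A)-f_s(A\cap B)].
\end{aligned}
$$

This is (6).

Now let $A$ be tight at $s$ and $B$ tight at $t$. Then $g_t(B)=\beta(B)\le g_s(B)$, so (6) applies. Its right side is $\beta(A)+\beta(B)$, which is at most $\beta(A\cup B)+\beta(A\cap B)$. Hence $A\cup B$ is tight at $t$.

Taking $s=t$ shows that the tight sets are stable under finite unions. They also form a closed subset of $\mathcal K$, by upper semicontinuity. The closure of their union is therefore tight, and this is $A_t$. Taking $s<t$ gives $A_s\subset A_t$. □

**The guarantee.** Nestedness makes (3) a Borel function. Put

$$\lambda(t)=\frac{m(t)}{f_t(A_t)},\qquad \Lambda(t)=\int_{t_0}^t\lambda,\qquad \tau(x)=\inf\{t\ge t_0:x\in A_t\},$$

with $\inf\emptyset=\infty$. Equation (2) reads $Q'=\lambda\,(\beta(A_t)-Q)$, so that

$$e^{\Lambda(T)}Q(T)=\int_{t_0}^T\beta(A_t)\lambda(t)e^{\Lambda(t)}dt. \tag{7}$$

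Define the weights

$$W_T(x)=e^{\Lambda(\min(\tau(x),T))}=e^{\Lambda(T)}-\int_{t_0}^T\mathbf 1_{A_t}(x)\lambda(t)e^{\Lambda(t)}dt. \tag{8}$$

A path from $x$ lies in $N_t(A_t)$ for every $t>\tau(x)$. Under $\varphi_o$, its probability of nondetection is thus at most $e^{-\Lambda(T)}W_T(x)$. Integrate this bound against the initial law, and use $\alpha(A_t)\ge\beta(A_t)$ together with (7). This gives the left inequality in (4).

### 3.2. The Guarantee of the Target

The target must move so that the marginal return of effort is nowhere greater than on the searched set. The following proposition, proved in Appendix A, reduces this requirement to one inequality for each set and time.

**PROPOSITION 2:** Let $K$ be finite and $H>t_0$. Let $L$ be a measure on $K$, and $b$ a positive continuous function on $[t_0,H]$, such that

$$L(A)\le b(t)f_t(A)\qquad\text{for all }A\subset K,\ t\in[t_0,H]. \tag{9}$$

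Then some measure $\Sigma$ on $\Gamma$, with initial marginal $L$, satisfies

$$\int X_\psi^H\,d\Sigma\le\int_{t_0}^Hb(t)\int_E\psi(t,y)\,dy\,dt\qquad\text{for all Borel }\psi\ge0. \tag{10}$$

We first suppose that $K$ is finite, and construct one strategy for all deadlines up to a given $H$.

**The initial law.** Put $g=\min_{t_0\le t\le H}g_t$. This function is nondecreasing and vanishes at $\emptyset$. It is also submodular. Indeed, take nonempty $A,B$ whose minima are attained at $s$ and $t$. We may assume $s\le t$, and then (6) applies. It follows that $\min(1,g)$ is submodular too, and it dominates $\beta$.

Frank's separation theorem [9] states that an additive function lies between a supermodular function and any submodular function above it, when both vanish at $\emptyset$. We obtain a probability $\alpha$ such that

$$\beta\le\alpha\le g_t,\qquad \alpha(A_t)=\beta(A_t)\qquad(t_0\le t\le H). \tag{11}$$

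It plays the role of the least favorable laws of [15] and of the lexicographically optimal bases of [10].

**The weighted law.** Put

$$L_t(A)=\int_AW_t\,d\alpha,\qquad L=L_H,\qquad b(t)=c_te^{\Lambda(t)}.$$

On subsets of $A_t$, the measures $L_t$ and $L$ agree. For $A\supset A_t$, equations (7), (8) and (11) give

$$L_t(A)=e^{\Lambda(t)}\big(\alpha(A)-Q(t)\big)\le b(t)f_t(A), \tag{12}$$

with equality when $A=A_t$.

We now prove (9). Choose $t_0=s_0<\dots<s_k=H$ so that $A_t$ is a fixed set $B_i$ on each interval $(s_{i-1},s_i)$. By (12) and continuity,

$$b(t)=L(B_i)/f_t(B_i)\qquad\text{on }[s_{i-1},s_i].$$

In particular $b$ is nonincreasing, so $b\le c_{t_0}\le1/v$. On the same interval, (5) shows that $b(t)f_t(A)$ is nondecreasing if $A\subset B_i$, and nonincreasing if $A\supset B_i$.

The following remark will be used twice. Suppose that a measure equals $b(t)f_t$ at $B_i$, and is at most $b(t)f_t$ on the subsets and supersets of $B_i$. Then it is at most $b(t)f_t$ on every set $A$. To see this, add the inequalities for $A\cap B_i$ and $A\cup B_i$, and use submodularity.

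*Forward induction: $L_t\le b(t)f_t$ for all $t$.* This holds at $t_0$ by (11). Assume it at $s_{i-1}$, and let $t\in(s_{i-1},s_i)$. For $A\subset B_i$,

$$L_t(A)=L_{s_{i-1}}(A)\le b(s_{i-1})f_{s_{i-1}}(A)\le b(t)f_t(A).$$

Supersets of $B_i$ are covered by (12). The remark gives the claim at $t$, and continuity gives it at $s_i$.

*Backward induction: $L\le b(t)f_t$ for all $t$.* This holds at $H$ by the forward induction. Assume it at $s_i$, and let $t\in(s_{i-1},s_i)$. For $A\supset B_i$,

$$L(A)\le b(s_i)f_{s_i}(A)\le b(t)f_t(A).$$

For $A\subset B_i$, we have $L(A)=L_t(A)\le b(t)f_t(A)$. The remark and continuity complete the proof of (9).

**The strategy.** Take $\Sigma$ from Proposition 2, and set $d\Pi=d\Sigma/W_H(\gamma(0))$. Its initial law is $\alpha$, so it is admissible. Let $T\le H$, and let $\varphi$ be any plan. Since $W_T\le W_H$, inequality (10) gives

$$\int W_T(\gamma(0))\,X^T_\varphi(\gamma)\,d\Pi\le\int_{t_0}^Tb\,m\,dt. \tag{13}$$

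Put $u(x)=\int_{t_0}^T\mathbf 1_{A_t}(x)\lambda(t)\,dt$, so that $e^{-u}=e^{-\Lambda(T)}W_T$. The equality case of (12) gives

$$\int W_Tu\,d\alpha=\int_{t_0}^T\lambda(t)L_t(A_t)\,dt=\int_{t_0}^Tb\,m\,dt.$$

Integrate the tangent inequality $e^{-X}\ge e^{-u}(1+u-X)$, with $X=X_\varphi^T(\gamma)$ and $u=u(\gamma(0))$. By the last two displays and (12),

$$P_{nd}^T(\Pi,\varphi)\ge e^{-\Lambda(T)}L_T(K)=1-Q(T). \tag{14}$$

Since $W_H\ge1$ and $b\le1/v$, we also have

$$\int X_\psi^T\,d\Pi\le v^{-1}\|\psi\|_{L^1([t_0,T]\times E)}\qquad(\psi\ge0). \tag{15}$$

**General datum regions.** Let $K_n\subset K$ be a finite $1/n$-net. Partition $K$ into Borel sets $D_x\subset N_{1/n}(\{x\})$, $x\in K_n$, and put

$$\beta_n(A)=\sup\Big\{\beta(C):C\text{ compact},\ C\subset\bigcup_{x\in A}D_x\Big\}.$$

This is a prior on $K_n$. For nonempty $A\subset K_n$ and $C\in\mathcal K$,

$$\beta_n(A)\le\beta\big(K\cap N_{1/n}(A)\big),\qquad \beta(C)\le\beta_n\big(\{x:D_x\cap C\ne\emptyset\}\big). \tag{16}$$

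Each inequality compares sets at Hausdorff distance at most $1/n$. By uniform continuity of $1/f$, the functions (1) associated with $\beta_n$ converge to $c$ uniformly on $[t_0,T]\times[0,1]$. Gronwall's lemma gives $Q_n(T)\to Q(T)$ for the corresponding solutions of (2).

Construct $\Pi_n$ as above, for $\beta_n$ and $H=t_0+n$. Along a subsequence, $\Pi_n$ converges weakly to some $\Pi_o$. By (16), the initial law of $\Pi_o$ gives mass at least $\beta(C)$ to each closed set $N_\delta(C)$, $\delta>0$. Thus $\Pi_o$ is admissible.

Inequality (15) passes to $\Pi_o$ for continuous $\psi$ with compact support, and hence for all Borel $\psi\ge0$. It shows that $P_{nd}^T(\Pi_o,\cdot)$, and $P_{nd}^T(\Pi_n,\cdot)$ for large $n$, are $1/v$-Lipschitz for the $L^1$ norm. Approximating $\varphi$ by continuous functions with compact support, we get

$$P_{nd}^T(\Pi_o,\varphi)=\lim_nP_{nd}^T(\Pi_n,\varphi)\ge1-Q(T).$$

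This proves Theorem 1(a). □

## 4. THE EUCLIDEAN THRESHOLD

This section proves the sufficiency in Theorem 2. The necessity is proved in Appendix B.

Write $\operatorname{Per}$ for perimeter and $\omega$ for the volume of the unit ball. We use four standard facts, for which see [18].

- The isoperimetric inequality: $\operatorname{Per}(G)\ge d\omega(|G|/\omega)^{1-1/d}$.
- Submodularity: $\operatorname{Per}(G\cup B)+\operatorname{Per}(G\cap B)\le\operatorname{Per}(G)+\operatorname{Per}(B)$.
- The ratio $\operatorname{Per}(G)/|G|$ attains its minimum over the subsets of positive volume of a finite union of balls.
- For nonempty compact $F$, the coarea formula gives $|N_r(F)|=|F|+\int_0^r\operatorname{Per}(N_\rho(F))\,d\rho$.

**PROPOSITION 3:** Let $d\ge2$ and $t\ge(d-1)R$. Let $S$ be a finite union of balls of radius $t$ whose centers lie in a ball of radius $R$. Then

$$\frac{\operatorname{Per}(G)}{|G|}\ge\frac{\operatorname{Per}(S)}{|S|}\qquad\text{for all measurable }G\subset S,\ |G|>0 .$$

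Sets with this property are called self-Cheeger. The convex ones are characterized by a curvature bound [1], and a rolling disc criterion is known in the plane [20]. Neither result covers $S$, which is generally not convex and, for $d=2$, may have arbitrarily narrow necks. The planar case of (17) below is essentially Jog's perimeter bound [16].

PROOF OF PROPOSITION 3: After enlarging $R$, translating and rescaling, we may assume that the centers satisfy $|a|\le R=1/d$, and that $t=1-1/d$. Then $S$ lies in the unit ball, and $t^d\ge1/4$. Put $V=|S|/\omega\le1$.

*A perimeter bound.* Almost every boundary point of $S$ has the form $y=a+tn$, where $a$ is a center and $n$ is the outer normal. We have $t^2-R^2=2t-1\ge0$ and $|y|\le1$. Hence $|y-tn|\le R$ implies

$$2t\,y\cdot n\ge|y|^2+2t-1\ge2t|y|^2 .$$

The field $y/|y|^2$ thus has normal component at least $1$ on $\partial S\setminus\{0\}$. Its divergence is $(d-2)/|y|^2$. Apply the divergence theorem to the part of $S$ outside the ball of radius $\varepsilon$ about the origin. The small sphere contributes a flux of at most $d\omega\varepsilon^{d-2}$.

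Let $\varepsilon\to0$. For $d=2$, we get $\operatorname{Per}(S)\le2\pi$. For $d\ge3$, we get $\operatorname{Per}(S)\le\int_S(d-2)|y|^{-2}dy$, and this integral is largest when $S$ is replaced by the centered ball of the same volume. In both cases,

$$\operatorname{Per}(S)\le d\omega V^{1-2/d}. \tag{17}$$

*A minimizer is large.* Let $G\subset S$ minimize the ratio, let $h$ be the minimum, and put $z=(d/h)^{d/2}$. Comparison with $S$ gives $z\ge V$, by (17). Comparison with one ball gives $z\ge t^{d/2}\ge1/2$. The isoperimetric inequality gives $|G|\ge\omega z^2$.

Let $B$ be one of the balls, and put $u=|B\setminus G|/|B|$. Then

$$u\le\frac{V-z^2}{t^d}\le4z(1-z).$$

So $1-u\ge(2z-1)^2$, and therefore

$$\frac{1+\sqrt{1-u}}2\ge z. \tag{18}$$

*Adding a ball.* Suppose $u>0$. Note that $(1-1/d)\operatorname{Per}(B)=d|B|$. We use in turn the isoperimetric inequality for $B\cap G$, Jensen's inequality for the concave power $2/d$, and (18):

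$$
\begin{aligned}
\operatorname{Per}(B)-\operatorname{Per}(B\cap G)&\le\operatorname{Per}(B)\big(1-(1-u)^{1-1/d}\big)\\
&=d|B|\int_0^u(1-s)^{-1/d}ds\\
&\le d|B|\,u\Big(\frac1u\int_0^u(1-s)^{-1/2}ds\Big)^{2/d}\\
&=d\,|B\setminus G|\Big(\frac2{1+\sqrt{1-u}}\Big)^{2/d}\le h\,|B\setminus G| .
\end{aligned}
$$

Submodularity now gives $\operatorname{Per}(G\cup B)\le h|G\cup B|$. Thus $G\cup B$ is again a minimizer, as it trivially is when $u=0$. Adding the balls one at a time shows that $S$ is a minimizer. □

PROOF OF THE SUFFICIENCY IN THEOREM 2: Let $A,F,s$ be as in (U), with $|F|>0$. For $d\ge2$, the logarithmic derivative of $r\mapsto|N_r(F)|/|N_{s+r}(A)|$ is, almost everywhere,

$$\frac{\operatorname{Per}(N_r(F))}{|N_r(F)|}-\frac{\operatorname{Per}(N_{s+r}(A))}{|N_{s+r}(A)|}.$$

This is nonnegative by Proposition 3, since $N_r(F)\subset N_{s+r}(A)$. For $d=1$, the set $N_s(A)$ is an interval, and the ratio is at least $(|F|+2r)/(f_s(A)+2r)\ge|F|/f_s(A)$. □

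## 5. ALGORITHM

Assume (U), and let $K$ be finite. The plan is obtained in one forward pass, without any optimization over paths.

- i. Given $t$ and $Q(t)$, find $c_t$ by bisection in the equation $\max_{A\ne\emptyset}[\beta(A)-c f_t(A)]=Q(t)$. Each test reduces to submodular minimization [10].
- ii. Take the largest maximizer $A_t$, and search $N_t(A_t)$ uniformly.
- iii. Advance $Q$ by $Q'=mc_t$.

If $K$ has $n$ points, the set $A_t$ changes at most $n-1$ times. Between changes, (7) gives $Q$ by quadrature.

## 6. RESULTS

### 6.1. Some Examples

In the first two examples, $K$ lies in a planar disc of radius $t_0$.

**Free starting point.** For the prior of Nakai, $A_t=K$. The value is $\exp(-\int_{t_0}^Tm/f_t(K)\,dt)$, whatever the shape of $K$.

**Two possible datums.** Let $K=\{x_1,x_2\}$, and let the bounds on the initial law give $p=\beta(\{x_1\})\ge\beta(\{x_2\})$. The searcher covers only the disc of radius $t$ about $x_1$, until the first time at which

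$$\frac{1-p}{f_t(K)-\pi t^2}\ge\frac p{\pi t^2}\exp\Big(-\int_{t_0}^t\frac{m(s)}{\pi s^2}ds\Big).$$

From then on the union of the two discs is searched uniformly. The overlap receives no extra effort.

**Priors with tails.** Suppose that a known planar prior has mass $\varepsilon<1$ outside some disc of radius $t_0$. Use the plan for the prior conditioned on that disc. It guarantees nondetection at most $(1-\varepsilon)(1-Q(T))+\varepsilon$, while no plan guarantees less than $(1-\varepsilon)(1-Q(T))$. It is thus within $\varepsilon$ of optimal at every deadline.

### 6.2. The Circular Normal Datum

For circular priors of the usual kind, no late start is needed, and the evasion is explicit as well.

**PROPOSITION 4:** Let the starting point have a known density $p(|x|)$ on $\mathbb R^2$, where $p$ is positive, continuous, nonincreasing and log-concave. Let $t_0>0$ be arbitrary. Then (2)–(4) hold, with (1) restricted to discs centered at the origin.

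PROOF OF PROPOSITION 4: Let $M(a)$ be the prior mass of the disc of radius $a$, and put $j_t(a)=p(a)a/(a+t)$. The derivative of $M(a)-c_t\pi(a+t)^2$ has the sign of $j_t(a)-c_t$, and $j_t$ is strictly log-concave. So the maximizing radius $a(t)>0$ is unique, hence continuous, and $j_t\le c_t$ on $[a(t),\infty)$.

Concentric discs satisfy (5). Section 3.1 therefore shows that $a(t)$ is nondecreasing, and gives the left inequality in (4). Put $b=c_te^\Lambda$. The envelope theorem and (2) give

$$b'/b=-2/(a(t)+t). \tag{19}$$

For $\rho\le a(t)$, let $\ell(\rho)=\int_{|x|\le\rho}e^{\Lambda(\tau(x))}d\alpha$. As in (12), $\ell(a(t))=\pi b(t)(a(t)+t)^2$. A target starting from $x$, with $|x|=\rho$, moves along its ray so that its radius at time $t\ge t_0$ is

$$r(t)=\begin{cases}\rho+t,&t<\tau(x),\\ \sqrt{\ell(\rho)/(\pi b(t))},&t\ge\tau(x).\end{cases}$$

This path is feasible. The two expressions agree at $\tau(x)$ when $t_0<\tau(x)<\infty$. In the second phase, (19) gives $r'=r/(a(t)+t)\le1$. If $\rho\le a(t_0)$, then

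$$r(t_0)^2=\frac{M(\rho)}{\pi c_{t_0}}=(a(t_0)+t_0)^2\frac{M(\rho)}{M(a(t_0))}.$$

The first expression is at most $(\rho+t_0)^2$, by (1). The second is at least $\rho^2$, because $p$ is nonincreasing. So the radius $r(t_0)$ can be reached by time $t_0$.

Fix $t\le T$, and weight the paths by $W_T(\gamma(0))$. The weighted density at time $t$ equals $b(t)$ on the searched disc. At radius $\rho+t$, with $\rho>a(t)$, it equals $e^{\Lambda(s)}j_t(\rho)$, where $s=\min(\tau(x),T)\ge t$. Since $\rho\ge a(s)$,

$$e^{\Lambda(s)}j_t(\rho)\le b(s)\frac{\rho+s}{\rho+t}\le b(t),$$

the last step following from (19). This proves (13), and (14) follows as before. □

## 7. CONCLUSION

Under exponential detection and condition (U), search for a reactive target with an imprecise prior reduces to a static maximization and one differential equation. Neither player gains from knowing the deadline. Condition (U) is also necessary if this is to hold for all priors and effort rates, and for Euclidean balls it is a sharp bound on the starting time.

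Below that bound, the game with a general prior is not solved here, and Theorem 1(b) shows that a solution must sometimes depend on the deadline. Other detection laws and local bounds on the effort also remain to be treated.

## APPENDIX A: CONSTRUCTING THE TARGET PATHS

**Uniform motion.** We first show that, for each nonempty finite $A\subset K$, there is a law $\Pi_A$ on the paths from $A$ under which $\gamma(t)$ is uniform on $N_t(A)$ for all $t\ge t_0$.

By Strassen's theorem [22], probabilities $\mu,\nu$ on a compact metric space can be coupled within distance $r$ if $\mu(F)\le\nu(N_r(F))$ for all compact $F$. So (U) couples the uniform laws on $N_s(A)$ and $N_t(A)$ within distance $t-s$.

Chain these couplings along the times $t_0+j2^{-n}$, $0\le j\le n2^n$. Since $E$ is geodesic, each resulting sequence of positions is the trace of a path from $A$. A probability on a continuous image of a compact metric space lifts to that space, so we obtain a law on paths. Any weak limit point, as $n\to\infty$, has the required marginals at the grid times, and hence at all times by continuity.

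PROOF OF PROPOSITION 2: We adapt the level set argument of max-flow min-cut duality. Let $\psi\ge0$ be continuous with compact support on $[t_0,H]\times E$, and set $\psi=0$ before $t_0$. For $0\le t\le H$, let $J(t,y)$ be the least exposure on $[t,H]$ of a 1-Lipschitz path that is at $y$ at time $t$.

The function $J$ is continuous. Indeed, from a nearby time and place one can go to $y$ and then follow the same path with a small time shift. Also $J(H,\cdot)=0$, and along any path

$$J(s,\gamma(s))-J(t,\gamma(t))\le\int_s^t\psi(r,\gamma(r))\,dr\qquad(s\le t).$$

Fix $\delta>0$. For $j\ge0$, put

$$C_j=\{x\in K:J(0,x)\ge(j+1)\delta\},\qquad \psi_j=\psi\,\mathbf 1\{j\delta<J<(j+1)\delta\}.$$

Along a path from $C_j$, the function $J$ must cross from $(j+1)\delta$ down to $j\delta$. Hence $X^H_{\psi_j}\ge\delta$ on such a path. If $C_j\ne\emptyset$, average under $\Pi_{C_j}$ and use (9):

$$\delta L(C_j)\le\int_{t_0}^H\frac{L(C_j)}{f_t(C_j)}\int_E\psi_j\,dy\,dt\le\int_{t_0}^Hb(t)\int_E\psi_j\,dy\,dt .$$

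Since $\sum_j\psi_j\le\psi$, summing and letting $\delta\to0$ yields

$$\int J(0,x)\,dL(x)\le\int_{t_0}^Hb(t)\int_E\psi\,dy\,dt .$$

The left side is the minimum of $\int X_\psi^Hd\Sigma$ over the measures $\Sigma$ with initial marginal $L$. These measures form a weakly compact convex set. The difference between the two sides of (10) is continuous and affine in $\Sigma$, and linear in $\psi$. Under these hypotheses, Fan's minimax theorem [8] exchanges the minimum over $\Sigma$ with the supremum over $\psi$. One $\Sigma$ therefore satisfies (10) for all such $\psi$.

This is an inequality between two Radon measures on $[t_0,H]\times E$, so it extends to all Borel $\psi\ge0$. (For the facts on weak convergence and regularity of measures used here and in Section 3.2, see [6].) □

## APPENDIX B: PROOFS OF NECESSITY

PROOF OF THEOREM 1(b): Let (U) fail for $A,F,s,t$. Write $a_r=f_r(A)$, and take the uniform prior on the $n$ points of $A$. Choose $k>0$ and $0<\varepsilon\le\eta$, with $3\eta<\min(s,t-s)$.

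Effort is available only in the windows $[s,s+\varepsilon]$ and $[t,t+\varepsilon]$, at a constant rate in each. The totals are $km_1$ and $km_2$, where

$$m_1=a_{s+\varepsilon}-|F|,\qquad m_2=|N_{t-s+\varepsilon}(F)|.$$

Consider two plans. The first searches $N_{s+\varepsilon}(A)$ uniformly in the first window. It gives every path from $A$ the exposure $km_1/a_{s+\varepsilon}$ by time $s+\varepsilon$.

The second searches $N_{s+\varepsilon}(A)\setminus F$ uniformly in the first window, and $N_{t-s+\varepsilon}(F)$ uniformly in the second. A path from $A$ either avoids $F$ throughout the first window, or stays in the searched set throughout the second. Its total exposure is at least $k$.

Suppose that $\varphi$ is uniformly optimal. The target can give probability $1/n$ to any one path from $A$. Hence, under $\varphi$, every such path has exposure at least

$$u_1=km_1/a_{s+\varepsilon}-\log n$$

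in the first window, and at least $k-\log n$ in total.

Let $\Psi_1(y)$ and $\Psi_2(y)$ be the integrals of $\varphi(\cdot,y)$ over the two windows. A target may wait at any point of $N_s(A)$, so $\Psi_1\ge u_1$ there. Moreover,

$$\int_{N_s(A)}(\Psi_1-u_1)\le km_1-u_1a_s .$$

Choose $y\in N_{t-3\eta}(A)$ with $\Psi_2(y)\le km_2/a_{t-3\eta}$. A shortest path from $A$ to $y$ contains a point $z\in N_{s-\eta}(A)$ within distance $t-s-2\eta$ of $y$. The ball of radius $\eta$ about $z$ lies in $N_s(A)$. By compactness, its measure is at least some $v_\eta>0$ independent of $z$. It therefore contains a point $z'$ with

$$\Psi_1(z')\le u_1+(km_1-u_1a_s)/v_\eta .$$

The target can wait at $z'$ in the first window and at $y$ in the second. Consequently,

$$k-\log n\le u_1+\frac{km_1-u_1a_s}{v_\eta}+\frac{km_2}{a_{t-3\eta}} .$$

Suppose that this held for all $k,\varepsilon,\eta$. Divide by $k$, and let successively $k\to\infty$, $\varepsilon\to0$ and $\eta\to0$. We obtain

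$$1\le1-\frac{|F|}{a_s}+\frac{|N_{t-s}(F)|}{a_t},$$

which contradicts the choice of $F$. □

PROOF OF THE NECESSITY IN THEOREM 2: Two cases are considered.

CASE I: $d=1$. Let $K=[-R,R]$ and $s=t_0<t<R$. For small $\varepsilon>0$, take $A=\{-R,R-\varepsilon,R\}$ and $F=N_s(\{R-\varepsilon,R\})$. Then (U) fails, because

$$\frac{2t+\varepsilon}{4t+\varepsilon}<\frac{2s+\varepsilon}{4s+\varepsilon}.$$

CASE II: $d\ge2$. Assume (U). Let $A\subset K$ be finite, let $a$ be a vertex of its convex hull, and fix $t_0\le s<t$. Take a smooth function $\chi\ge0$ on the unit sphere, not identically zero. Choose its support inside the open set of directions $\theta$ for which $a$ is the only maximizer of $x\cdot\theta$ on $A$.

For small $\delta>0$ and $r\in\{s,t\}$, the function $a\cdot\theta+r-\delta\chi(\theta)$ is the support function of a convex body $C_r\subset N_r(\{a\})$, and $C_t=N_{t-s}(C_s)$. A point $y\in N_r(\{a\})\setminus C_r$ satisfies $y\cdot\theta>a\cdot\theta+r-\delta\chi(\theta)$ for some $\theta$ in the support of $\chi$. For small $\delta$, it therefore lies outside $N_r(A\setminus\{a\})$.

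Put $F_r=C_r\cup N_r(A\setminus\{a\})$, so that $F_t=N_{t-s}(F_s)$. The first variation of the volume of a ball gives

$$|F_r|=f_r(A)-\delta r^{d-1}\int\chi\,d\theta+O(\delta^2).$$

Applying (U) to $F_s$ and letting $\delta\to0$, we find

$$t^{d-1}/f_t(A)\le s^{d-1}/f_s(A).$$

Now let $A$ tend to $K$. It follows that $t^{d-1}/(t+R)^d$ is nonincreasing on $[t_0,\infty)$. This function is strictly increasing for $t<(d-1)R$, so $t_0\ge(d-1)R$. □
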